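# The Price of Oblivious Data Reduction for Probit Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage score sampling reduces a $\mu$-complex probit instance with $n$ points in $d$ dimensions to $\mathrm{poly}(\mu d/\epsilon)$ weighted points. We ask whether it can be replaced by an oblivious sketch, that is, a random linear map chosen without seeing the data whose output is again a weighted probit instance.

For the coreset guarantee, such a sketch needs $\Omega(n)$ rows, already for $d=1$, a large constant $\mu$ and a small constant failure probability. For the weak guarantee used in logistic regression, it needs $\min\{(\mu d)^{\Omega(1/\epsilon)},n^{\Omega(1)}\}$ rows. This second bound assumes failure probability at most $1/200$, small $\epsilon$, $\mu\ge\mathrm{poly}(\ln(3d)/\epsilon)$ and $n\ge\mathrm{poly}(\mu d)$. The exponent $1/\epsilon$ is optimal: for constant failure probability, we construct a weak sketch with $(\mu d/\epsilon)^{O(1/\epsilon)}\ln^2 n$ rows.

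## 1 Introduction

[Peters, 2021] adapts the complexity measure $\mu$ of [Munteanu et al., 2018] to the probit model, bounds the sensitivities by $\ell_2$ leverage scores, and proposes a two-pass sampling algorithm. Coresets of size $\tilde O(\mu d^2/\epsilon^2)$ [Munteanu et al., 2022] and $\tilde O(\mu^2d/\epsilon^2)$ [Woodruff and Yasuda, 2023] are now known.

The first pass only serves to compute the scores. In least squares regression, which uses the same scores, it can be dropped: one multiplies the data by a random matrix and solves the smaller problem [Sarlós, 2006]. Logistic regression also has such oblivious sketches, with a weaker guarantee [Munteanu et al., 2021, 2023]. We study how far the two-pass algorithm can be improved in this direction.

- **The coreset guarantee is out of reach.** With small constant failure probability and a large constant $\mu$, it requires $\Omega(n)$ rows (Theorem 1).
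- **The weak guarantee has an exponential price.** For small $\epsilon$, large enough $\mu$ and $n$, and failure probability $1/200$, it requires $(\mu d)^{\Omega(1/\epsilon)}$ rows, even if $d=1$ (Theorem 2).
- **This exponent is attained.** For constant failure probability, $(\mu d/\epsilon)^{O(1/\epsilon)}\ln^2n$ rows suffice (Theorem 3).

The closest earlier lower bounds concern oblivious $\ell_p$ subspace embeddings for $p<2$ [Wang and Woodruff, 2019] and data structures for the logistic loss, where they are polynomial [Dexter et al., 2024]. We know of no earlier sketch of the present type for probit regression, and of no lower bound for weak sketches that is exponential in $1/\epsilon$.

Our lower bounds need the output to be a probit instance. [Munteanu and Omlor, 2024] recover coresets of polynomial size from a linear sketch by nonlinear decoding. Our results show what is lost without such a step.

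## 2 The Probit Loss and Its Sketches

### 2.1 The Loss Function

We identify a dataset with its scaled model matrix $Z\in\mathbb R^{n\times d}$. Its $i$-th row is the $i$-th observation, negated if the label is 1. The negative log-likelihood of $\beta$ is then $F(Z\beta)$, where

$$F(x)=\sum_{i=1}^n g(x_i),\qquad g(y)=-\ln(1-\Phi(y)).$$

Here $\Phi$ is the standard normal distribution function, with density $\phi$. All norms are Euclidean, and $x_+,x_-$ are the positive and negative parts of $x$.

**Definition 1** ($\mu$-complexity, [Peters, 2021]). *Let $\mu\ge1$. A dataset is $\mu$-complex if it has rank $d$ and $\|x_-\|^2\le\mu\|x_+\|^2$ for all $x$ in its column space.*

We have $g'=\phi/(1-\Phi)$ and $g''(y)=g'(y)(g'(y)-y)$. By [Sampford, 1953], $g''$ is increasing with values in $(0,1)$. This has the following consequences.

**Lemma 1.** *Let $r(y)=g(y)-y_+^2/2$.*

1. *$y_+<g'(y)<y_++1$. The function $r$ is increasing and 1-Lipschitz, and $0<r(y)\le y_++1$.*
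2. *$\sqrt g$ is 1-Lipschitz, and $g(y)\ge(1-\eta)g(y')-(y-y')^2/(2\eta)$ for all $y,y'$ and $\eta>0$.*
3. *$g(By)\le B^2g(y)$ for $B\ge1$.*
4. *$g(y)\le8|y|g'(y)$ for $y\le-1/2$.*

*Proof.* Since $g'$ and $g''$ are positive, $g'(y)>y_+$. Also $g'(y)\le g'(0)+y_+$ with $g'(0)=\sqrt{2/\pi}$. The claims on $r$ follow because $r=g$ on $(-\infty,0]$ and $r(0)=\ln2$.

From $0\le g(y-g'(y))\le g(y)-g'(y)^2/2$ we get $g'^2\le2g$. This gives the Lipschitz bound. By convexity it also gives $g(y)\ge g(y')-\sqrt{2g(y')}\,|y-y'|$, which implies the rest of part 2.

Part 3 is clear for $y\le0$. On $[0,\infty)$, the function $2g(y)-yg'(y)$ starts positive and has derivative $g'(y)-yg''(y)>0$. Hence $g(y)/y^2$ decreases.

Finally, $g(y)\le2\Phi(y)\le2\phi(y)/|y|\le2g'(y)/|y|$ for $y<0$. □

The first half of the next lemma is contained in the proofs of Lemmas 4 and 5 of [Peters, 2021]. Together with strict convexity, it shows that the maximum likelihood estimate $\hat\beta$ exists and is unique. The second half is the basis of our construction.

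**Lemma 2.** *Let $Z$ be $\mu$-complex and $x=Z\beta$. Then $n+\|x\|^2\le24\mu F(x)$. If $\beta=\hat\beta$, then $\sum_ix_i\le-\|x\|^2/(3\mu)$.*

*Proof.* We have $\|x\|^2\le2\mu\|x_+\|^2\le4\mu F(x)$. If $\|x\|^2>n/2$, this gives $n\le8\mu F(x)$. Otherwise at least half of the entries are at least $-1$, and $F(x)\ge ng(-1)/2\ge n/20$.

At the optimum, $\sum_ix_ig'(x_i)=0$. Since $g''\ge2/\pi$ on $[0,\infty)$,

$$-\sqrt{2/\pi}\sum_ix_i=\sum_ix_i\big(g'(x_i)-g'(0)\big)\ge\frac2\pi\|x_+\|^2\ge\frac{\|x\|^2}{\pi\mu}.\qquad\square$$

### 2.2 Oblivious Sketches

Given a matrix $S$ with rows $s_j\in\mathbb R^n$ and weights $u_j>0$, we write

$$\tilde F(x)=\sum_ju_jg(s_j^Tx),\qquad \tilde Q(x)=\sum_ju_j(s_j^Tx)_+^2 .$$

Thus $\tilde F(Z\beta)$ is the weighted probit loss of the dataset $SZ$. By Lemma 1,

$$\tilde F(tx)\ge\tfrac12t^2\tilde Q(x)\ \text{ for }t>0,\qquad \lim_{t\to\infty}\frac{2\tilde F(tx)}{t^2}=\tilde Q(x),\qquad\lim_{t\to\infty}\frac{2F(tx)}{t^2}=\|x_+\|^2. \tag{1}$$

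**Definition 2** (Oblivious sketch). *Fix $n,d,\mu$ and a failure probability $\delta>0$. A sketch of size $k$ is a distribution over pairs $(S,u)$ with at most $k$ rows.*

*It is a **strong sketch with distortion $\alpha$** if for every $\mu$-complex $Z$, with probability at least $1-\delta$, we have $F(Z\beta)\le\tilde F(Z\beta)\le\alpha F(Z\beta)$ for all $\beta$.*

*It is a **weak $\epsilon$-sketch** if for every $\mu$-complex $Z$, with probability at least $1-\delta$,*

$$\tilde F(Z\beta)\ge(1-\epsilon)F(Z\beta)\ \text{ for all }\beta,\qquad\text{and}\qquad\tilde F(Z\hat\beta)\le(1+\epsilon)F(Z\hat\beta).$$

After rescaling the weights, the coreset guarantee with $\epsilon\le1/2$ gives distortion at most 3. The weak notion is that of [Munteanu et al., 2021]. It ensures that a minimizer of the sketched loss is a $\frac{1+\epsilon}{1-\epsilon}$-approximate solution.

## 3 Lower Bounds for the Sketch Size

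Both proofs use a consequence of the Paley–Zygmund inequality. If $X$ is a linear combination of independent random signs with variance $s^2$, then

$$P(X\ge s/2)\ge3/32. \tag{2}$$

### 3.1 Strong Sketches

Distortion $O(\mu)$ is easy to reach. Since $g(y)+g(-y)=\Theta(1+y^2)$, a suitably scaled $\ell_2$ subspace embedding together with its negative gives $\tilde F(x)=\Theta(n+\|x\|^2)$, and Lemma 2 applies. The first theorem shows that this cannot be improved when $\mu\le\min\{d/\delta,n/k\}$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $\delta\le c$ and $n\ge4d$, every strong sketch of size $k$ has distortion*

$$\alpha\ge c\cdot\min\{\mu,\ d/\delta,\ n/k\}.$$

*Proof.* Suppose not. Let $K$ be a large absolute constant, let $c$ be small in terms of $K$, and put $B=\lceil K\alpha\rceil$ and $N=n-2d$. We only use $\tilde Q$, so we absorb $\sqrt{u_j}$ into $s_j$. By (1), success on a dataset implies $\|x_+\|\le\|(Sx)_+\|\le\sqrt\alpha\|x_+\|$ on its column space.

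Let $o_1,\dots,o_d$ have disjoint supports in the last $2d$ coordinates, each with one entry $1$ and one entry $-1$. Given $x^1,\dots,x^d$ with disjoint supports in $[N]$, form the dataset with columns $x^l+\|x^l\|o_l/\sqrt{\mu-1}$, using $o_l$ when $x^l=0$. It is $\mu$-complex.

Suppose the sketch succeeds on this dataset and on $(o_1,\dots,o_d)$. The map $x\mapsto\|(Sx)_+\|$ is subadditive, so each $x=\pm x^l$ satisfies

$$\|x_+\|-\eta\|x\|\le\|(Sx)_+\|\le\sqrt\alpha\|x_+\|+\eta\|x\|,\qquad \eta=2\sqrt{\alpha/(\mu-1)}\le3\sqrt c. \tag{3}$$

Assign the elements of $[N]$ independently and uniformly to blocks $P_1,\dots,P_B$. We apply (3) to the indicator vectors of the blocks, to $\mathbf 1_{[N]}$, and to $e_i$ for a uniform $i\in[N]$. This takes $3+\lceil B/d\rceil$ datasets, so the total failure probability is at most $1/1000$. By averaging, we fix a matrix $S$ for which it remains at most $1/1000$.

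Let $\tau_j$ be the $B$-th largest of $|s_{j1}|,\dots,|s_{jN}|$, and put $\sigma_j^2=\sum_{i\le N}\min\{s_{ji}^2,\tau_j^2\}$. The truncation affects at most $kB\le N/2$ columns. By (3), at least $0.99N$ columns have norm at least $1/2$. Hence $\|\sigma\|^2\ge N/9$.

We next show that $X=s_j^T\mathbf 1_{P_l}$ is often large. Let $X'$ be an independent copy. Then $X-X'$ is distributed as $\sum_i\pm\zeta_is_{ji}$, with independent signs and independent Bernoulli variables $\zeta_i$ of mean at least $1/B$. The variable $V=\sum_i\zeta_i\min\{s_{ji}^2,\tau_j^2\}$ has $EV\ge\sigma_j^2/B\ge\tau_j^2$, so $EV^2\le2(EV)^2$. By Paley–Zygmund, $V\ge\sigma_j^2/(2B)$ with probability at least $1/8$. Applying (2) to both signs gives

$$P\big(|X|\ge\sigma_j/(6\sqrt B)\big)\ge3/256 .$$

Consider $\Sigma=\sum_{l,j}\sigma_j|s_j^T\mathbf 1_{P_l}|$. Integrating over the event of success shows that some successful outcome has $\Sigma\ge\sqrt B\|\sigma\|^2/600$. For this outcome, the identity $|y|=y+2y_-$ and (3) give

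$$\Sigma\le\|\sigma\|\Big(\|(S\mathbf 1_{[N]})_+\|+2\sum_l\|(-S\mathbf 1_{P_l})_+\|\Big)\le\|\sigma\|\big(2\sqrt{\alpha N}+2\eta\sqrt{BN}\big).$$

Thus $1/3\le1200(K^{-1/2}+\eta)$, which is false for large $K$ and small $c$. □

### 3.2 Weak Sketches

Theorem 1 leads us to the weak guarantee. Here the size can be much smaller than $n$, but it cannot be polynomial in $1/\epsilon$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c$, $\mu\ge(\ln(3d)/\epsilon)^C$, $n\ge(\mu d)^C$ and $\delta\le1/200$. Then every weak $\epsilon$-sketch has size*

$$k\ge\min\{(\mu d)^{c/\epsilon},\ n^c\}.$$

The hard datasets contain a few large entries, called spikes, on top of a negative bulk. Mixing many sparsity levels is an idea from [Wang and Woodruff, 2019].

We will see that a sketch charges each spike a price per unit of squared height, and that this price can only grow with the height. A small group of spikes misses the most expensive positions but must be charged in full. A larger group hits them but must not be overcharged. So a typical range of prices carries only an $O(\epsilon)$ share of the cost, and $\Omega(1/\epsilon)$ ranges are needed. A sketch with $k$ rows can cover only about $\ln k/\ln(\mu d)$ of them.

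#### 3.2.1 The Hard Datasets

Let $c_1\le1$ be a small constant to be fixed at the end, and put

$$\kappa=\lfloor\mu^{1/9}\rfloor,\quad\eta=\kappa^{-1/4},\quad R=\kappa d,\quad N=n-2d+1,\quad L=\min\Big\{\Big\lfloor\frac{c_1}\epsilon\Big\rfloor,\Big\lfloor\frac{\ln n}{4\ln R}\Big\rfloor\Big\}.$$

For suitable $c$ and $C$, the assumptions give

$$\eta\le\epsilon,\qquad1\le L\le1/\eta,\qquad R^L\le e^{\kappa/8},\qquad N\ge\kappa^{10}R^{2L}.$$

They also give $R^L\ge\min\{(\mu d)^{c_1/(20\epsilon)},n^{1/8}\}$. We therefore assume $k\le R^L$ and derive a contradiction. Constants hidden in $O(\cdot)$ are absolute and do not depend on $c_1$.

For $0\le\ell\le L$, define

$$\lambda_\ell=\kappa^2R^{L-\ell},\qquad m_\ell=\lambda_\ell/\kappa,\qquad\omega=N\kappa^{-7},\qquad v_\ell^2=\frac{\omega}{dm_\ell},\qquad a^2=\omega/\kappa .$$

The numbers $v_\ell$ increase with $\ell$, and $v_1^2=N\kappa^{-7}R^{-L}\ge\kappa^2$.

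The base vector $x^0$ has $N$ entries $-1$, then one entry $a$, then $2(d-1)$ zeros. A *pair of height $v$* is a vector $v(e_I-e_{I'})$, with $I,I'$ independent and uniform in $[N]$. Its two summands are *spikes*. All pairs are independent. The *mass* of a set of pairs is the sum of their squared heights.

To turn a single vector $x$ into a dataset, we add $d-1$ columns with disjoint supports in the last $2(d-1)$ coordinates, each with one entry $1$ and one entry $-1$. Then $Z\hat\beta=tx$, where $t$ minimizes $F(tx)$.

We use five datasets.

- **(D1)** The vector $x^0$.
- **(D2)** The vector $x^0+\xi$, where $\xi$ has independent uniform entries $\pm1/2$ on $[N]$ and is zero elsewhere.
- **(D3)** The vector $x^0+w$. For each level $\ell\in[L]$, the sum $w$ contains $\kappa\lambda_{\ell-1}$ pairs of height $2\kappa v_\ell$. Each level has mass $4N/\kappa^2$, so the total mass is $W=4LN/\kappa^2\le4N/\kappa$.
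- **(D4), (D5)** For $L'=L$ and $L'=1$ respectively, the matrix with columns $x^0/d+w^l$, $l\in[d]$. Each $w^l$ contains $m_\ell$ pairs of height $v_\ell$ for each level $\ell\in[L']$. The total mass is $W'=L'\omega$.

Each dataset has at most $4\kappa^3R^L$ spikes, so two of them share a position with probability $O(\kappa^{-4})$. Suppose this does not happen. Then (D1)–(D3) satisfy $a^2\le\|x_+\|^2\le\|x_-\|^2\le3N$, so they are $\mu$-complex.

For (D4) and (D5), let $x=Z\beta$ and $\rho=\|\beta\|/\sqrt d$. The coefficient of $x^0$ in $x$ is at most $\rho$ in absolute value. There are at most $W'/\kappa^2$ pairs, and each has a spike that enters $x$ with nonnegative sign. Hence

$$\|x_+\|\ge(1-1/\kappa)\rho\sqrt{W'},\qquad\|x\|\le2\rho\sqrt N. \tag{4}$$

So these datasets are $\mu$-complex too.

We count a shared position as a failure. By averaging, we fix a pair $(S,u)$ whose five failure probabilities sum to at most $1/32$. In particular, it succeeds on (D1).

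**Lemma 3.** *Let $x$ be the vector of (D2), or that of (D3) without shared positions. The minimizer $t$ of $F(tx)$ satisfies $t\ge1$ and $F(tx)\le20t^2\|x_+\|^2$.*

*Proof.* Positive entries are at least $1$, negative entries are at most $-1/2$, and at least $N/2$ entries lie in $[-3/2,-1/2]$. The derivative of $F(tx)$ at $t=1$ is at most $2\|x_+\|^2-Ng'(-3/2)/4$. This is negative because $\|x_+\|^2\le5N/\kappa$. Hence $t\ge1$.

Let $y=tx$, so that $\sum_iy_ig'(y_i)=0$. By Lemma 1, the negative entries cost at most

$$8\sum_{y_i<0}|y_i|g'(y_i)=8\sum_{y_i>0}y_ig'(y_i)\le16\|y_+\|^2 .$$

The positive entries cost at most $2.5\|y_+\|^2$. The zeros cost at most $2d\le a^2\le\|y_+\|^2$. □

Let $\theta_j=-s_j^Tx^0$, and let $\sigma_j$ now be the norm of the first $N$ entries of $s_j$. Call row $j$ *regular* if $\theta_j>\sigma_j/8$. The other rows are negligible for $\tilde Q$.

**Lemma 4.** $\sum_{j\text{ not regular}}u_j(\theta_j^2+\sigma_j^2)=O(a^2)$.

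*Proof.* By (1) and Lemma 3, success on (D2) implies $\tilde Q(x^0+\xi)\le80a^2$. By (2), success and the event $s_j^T\xi\ge\sigma_j/4$ occur together with probability at least $1/16$. Integrating over the event of success gives

$$\sum_ju_j(\sigma_j/4-\theta_j)_+^2\le1280a^2 .$$

If $j$ is not regular, then $\sigma_j/4-\theta_j\ge\max\{\sigma_j/8,|\theta_j|\}$. □

We define the *prices* of position $i$ at level $\ell$, and their truncated average, by

$$D_\ell^\pm(i)=\sum_{j\text{ regular}}u_j\Big(\pm s_{ji}-\frac{\theta_j}{\kappa v_\ell}\Big)_+^2,\qquad T_\ell(\lambda)=\frac1N\sum_{i\le N}\sum_\pm\min\{D_\ell^\pm(i),\lambda\}.$$

For a spike $\nu$, let $D_\nu$ be the price for its level, position and sign. Let $Y_{j\nu}$ be its inner product with $s_j$. For a set of pairs of mass $M$,

$$\sum_\nu EY_{j\nu}^2=2M\sigma_j^2/N. \tag{5}$$

Pairs have mean zero. So (5) also bounds the second moment of the sum of all $Y_{j\nu}$, and of the sum of all but one.

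#### 3.2.2 Bounding the Prices from Above

**Lemma 5.** $T:=\sum_{\ell=1}^LT_\ell(\lambda_{\ell-1})\le(1+O(\epsilon))L$.

*Proof.* We use (D3) and estimate $\Psi=\sum_{j\text{ regular}}u_j(s_j^Tw-\theta_j)_+^2$ from both sides.

*Upper estimate.* Without shared positions, $x=x^0+w$ is a permutation of a fixed vector. Let $t$ be the minimizer for that vector, and put $x'=(1+\eta)tx^0$.

For a regular row,

$$g(ts_j^Tx)=\tfrac12t^2(s_j^Tw-\theta_j)_+^2+r(ts_j^Tx).$$

The last term is at least $r(s_j^Tx')=g(s_j^Tx')$, unless $s_j^Tw<-\eta\theta_j$. By (5) and Chebyshev's inequality, this exception has probability $O(\eta^2)$. By Markov's inequality, with probability $1-O(\eta)$ the exceptional rows carry at most an $\eta$ fraction of $\sum_{j\text{ regular}}u_jg(s_j^Tx')$.

For the other rows, Lemma 1 gives

$$g(ts_j^Tx)\ge(1-\eta)g(s_j^Tx')-\frac{t^2(s_j^Tw+\eta\theta_j)^2}{2\eta}.$$

By (5) and Lemma 4, the weighted sum of the subtracted terms has expectation $O(\eta t^2a^2)$. So with probability $1-O(\eta)$,

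$$\tilde F(tx)\ge\tfrac12t^2\Psi+(1-\eta)\tilde F(x')-t^2a^2.$$

Success on (D1) gives $\tilde F(x')\ge(1-\epsilon)F(x')$, and success on (D3) gives $\tilde F(tx)\le(1+\epsilon)F(tx)$. Since $t$ is optimal and all heights exceed $\kappa$, Lemma 1 yields

$$F(tx)\le F((1+\eta)tx)\le F(x')+(1+O(\eta))\tfrac12t^2W.$$

Combining these four inequalities,

$$\tfrac12t^2\Psi\le3\epsilon F(tx)+(1+O(\eta))\tfrac12t^2W+t^2a^2 .$$

We have $a^2\le W/\kappa$, and $F(tx)\le40t^2W$ by Lemma 3. Hence $\Psi\le(1+O(\epsilon))W$ with probability at least $1/2$.

*Lower estimate.* Call a spike $\nu$ *clean* in a regular row $j$ if the values $Y_{j\nu'}$ with $\nu'\ne\nu$ are all at most $2\theta_j$ and have sum at least $-\theta_j$. This event is independent of the position of $\nu$. By (5), it fails with probability $O(1/\kappa)$. Moreover,

$$(s_j^Tw-\theta_j)_+^2\ge\sum_{\nu\text{ clean in }j}(Y_{j\nu}-2\theta_j)_+^2,$$

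because at most one term on the right is nonzero.

For a spike of level $\ell$, we have $\sum_{j\text{ regular}}u_j(Y_{j\nu}-2\theta_j)_+^2=(2\kappa v_\ell)^2D_\nu$. Let $V_\nu$ be the fraction of this sum coming from rows where $\nu$ is not clean, with $V_\nu=0$ if the sum vanishes. Put $X_\nu=(2\kappa v_\ell)^2\min\{D_\nu,\lambda_{\ell-1}\}$. Then

$$\Psi\ge\sum_\nu X_\nu(1-V_\nu),\qquad E[X_\nu V_\nu]=O(EX_\nu/\kappa).$$

The $X_\nu$ are independent, lie in $[0,W/\kappa]$, and have total mean $WT/L$. We may assume $T\ge L$. Chebyshev's and Markov's inequalities then give $\Psi\ge(1-2\eta)WT/L$ with probability $1-O(\eta)$. Comparing the two estimates proves the lemma. □

#### 3.2.3 Bounding the Prices from Below

To pass from a typical value to a mean without losing a constant factor, we use an inequality of [Feige, 2006]. If $X$ is a finite sum of independent nonnegative variables $X_\nu$ with finite means, then

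$$P\big(X\le EX+\max_\nu EX_\nu\big)\ge1/13. \tag{6}$$

**Lemma 6.** *For $L'\in\{1,L\}$, we have $\sum_{\ell=1}^{L'}T_\ell(\lambda_\ell)\ge(1-O(\epsilon))L'$.*

*Proof.* We use (D4) or (D5). Call a position *expensive* at level $\ell$ if one of its two prices exceeds $\lambda_\ell$. The fraction of such positions is at most $T_\ell(\lambda_\ell)/\lambda_\ell$, and $\sum_\ell T_\ell(\lambda_\ell)\le2L$ by Lemma 5.

Let $G$ be the set of columns in which no spike has a position that is expensive at its level. A given column lies outside $G$ with probability at most $4L/\kappa\le4\eta^3$. Hence $\gamma=|G|/d\ge1-\eta$ with probability $1-O(\eta)$.

Let $x$ be the sum of the columns in $G$. If $\gamma\ge1-\eta$ and the sketch succeeds, then (1) and (4) give

$$\tilde Q(x)\ge(1-O(\epsilon))W'. \tag{7}$$

Condition on such a set $G$, and consider only its spikes. They remain independent, and each is uniform on the positions that are not expensive at its level. These make up at least half of $[N]$. So pairs remain symmetric, and the expectation of a nonnegative function of one spike at most doubles.

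By (5) and Lemma 4, the rows that are not regular contribute $O(a^2)=O(\omega/\kappa)$ to $\tilde Q(x)$ in expectation.

In a regular row, clip each $Y_{j\nu}$ to $[-\theta_j/\kappa,\theta_j/\kappa]$. The clipped pairs have mean zero, absolute value at most $2\theta_j/\kappa$, and total variance $O(\kappa^{-6}\theta_j^2)$. By Bernstein's inequality, their sum exceeds $\theta_j/2$ with probability at most $e^{-\kappa/4}$. Since $k\le e^{\kappa/8}$, with probability $1-O(\eta)$ this happens in no row.

In that case, $s_j^Tx=\sum_\nu Y_{j\nu}-\gamma\theta_j$ and the Cauchy–Schwarz inequality give

$$(s_j^Tx)_+^2\le\Big(\sum_\nu(Y_{j\nu}-\theta_j/\kappa)_+\Big)^2\le\sum_\nu(Y_{j\nu}-\theta_j/\kappa)_+^2\,(1+n_{j\nu}),$$

where $n_{j\nu}$ counts the spikes $\nu'\ne\nu$ with $Y_{j\nu'}>\theta_j/\kappa$. This count is independent of the position of $\nu$. By (5), its mean is $O(\kappa^{-4})$.

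For every spike of the dataset, in $G$ or not, put $X_\nu=v_\ell^2\min\{D_\nu,\lambda_\ell\}$, where $\ell$ is its level. The sum $X$ of these variables has unconditional mean

$$EX=\omega\sum_{\ell\le L'}T_\ell(\lambda_\ell)\le2L\omega .$$

Now sum the row bound over the regular rows with weights $u_j$. The terms without $n_{j\nu}$ total at most $X$. The terms with $n_{j\nu}$ have conditional mean $O(\kappa^{-4}L\omega)$. By Markov's inequality, $\tilde Q(x)\le X+\eta\omega$ with probability $1-O(\eta)$.

Removing the conditioning and using (7), we get $X\ge(1-O(\epsilon))W'$ with probability at least $31/32-O(\eta)>12/13$. Each $X_\nu$ belongs to a family of at least $\kappa$ identically distributed summands, so $\max_\nu EX_\nu\le EX/\kappa$. By (6), $EX\ge(1-O(\epsilon))W'$, as claimed. □

#### 3.2.4 Combining the Bounds

*Proof of Theorem 2.* By Lemmas 5 and 6,

$$\sum_{\ell=1}^L\big(T_\ell(\lambda_{\ell-1})-T_\ell(\lambda_\ell)\big)=O(\epsilon L)=O(c_1).$$

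Since $\theta_j>0$ for regular rows and $v_\ell\ge v_1$, we have $D_\ell^\pm\ge D_1^\pm$. The function $D\mapsto\min\{D,\lambda_{\ell-1}\}-\min\{D,\lambda_\ell\}$ is nondecreasing. So replacing each $T_\ell$ by $T_1$ can only decrease the sum, which then telescopes:

$$T_1(\lambda_0)-T_1(\lambda_L)=O(c_1).$$

Lemma 6 with $L'=1$ gives $T_1(\lambda_0)\ge1-O(\epsilon)$.

On the other hand, $D_1^\pm(i)>0$ requires $|s_{ji}|>\sigma_j/(8\kappa v_1)$ in some row. Each row has at most $64\kappa^2v_1^2$ such entries. Hence

$$T_1(\lambda_L)\le\frac{128k\kappa^2v_1^2\lambda_L}{N}=\frac{128k}{\kappa^3R^L}\le\frac{128}{\kappa^3}.$$

For small enough $c_1$ and $c$, these three bounds contradict each other. □

## 4 Constructing a Weak Sketch

We subsample at several rates and hash into buckets, as in [Clarkson and Woodruff, 2015] and [Munteanu et al., 2021]. The rates are shifted at random, as in [Li et al., 2021]. As in [Munteanu and Omlor, 2024], some buckets then hold a perturbed leverage score sample.

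The new difficulty is the quadratic growth of $g$. The remaining buckets of a single level can cost about $\|x\|^2$, which may be $\mu$ times the true loss. We remove this cost by adding a multiple of $\sum_ix_i$ to every bucket. This operation is linear and oblivious. By Lemma 2, the added term is negative at the optimum, so it acts as a threshold there.

**Algorithm 1: A Weak Sketch for the Probit Model**

**Input:** $n,d,\mu,\epsilon,\delta$. **Output:** The rows of $S$ and their weights.

1. With a large constant $C$, set $A=(C\mu d/(\epsilon\delta))^3$, $H=C/(\epsilon\delta)$, $b=A^H$ and $B=\lceil b^3(2+\ln n)\rceil$.
2. Draw $\zeta$ uniformly from $[0,1)$. Set $q_h=Ab^{\zeta-h}$ and $p_h=\min\{1,q_h\}$. Let $J$ be the largest $h$ with $q_h\ge A/(n(d+1))$.
3. At each level $h=0,\dots,J$, sample every index independently with probability $p_h$.
4. For $h<J$, assign the sampled indices independently and uniformly to $B$ buckets. For every bucket $P$, empty or not, output the following row with weight $1/(B^2p_h)$:
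$$B\Big(\mathbf 1_P-\frac{p_h}B\mathbf 1+\sqrt{\frac{q_h}{nbA^2}}\,\mathbf 1\Big).$$
5. For the first $B$ indices $i$ sampled at level $J$, output $e_i$ with weight $1/p_J$.

Since $J\le2+\ln n$, the size is at most $B(3+\ln n)$. The *value* of a bucket with row $s$ is $y=s^Tx/B$. Its cost is $g_B(y)/p_h$, where $g_B(y)=g(By)/B^2$. By Lemma 1, $\sqrt{g_B}$ is 1-Lipschitz and

$$\tfrac12y_+^2\le g_B(y)\le\min\{g(y),\ y_+^2+2/B^2\}. \tag{8}$$

Fix a $\mu$-complex $Z$. Let $U$ be an orthonormal basis of its column space, with rows $U_i$. Put $\tau_i=(\|U_i\|^2+1/n)/(d+1)$, so that $\sum_i\tau_i=1$. At level $h$, we call index $i$

- *heavy* if $q_h/\tau_i<1/A$,
- *at home* if $A\le q_h/\tau_i<bA$,
- *light* if $q_h/\tau_i>bA^3$,
- *borderline* otherwise.

Every index is at home at exactly one level in $\{0,\dots,J\}$. It is *kept* if it is sampled there. Given $\zeta$, indices are kept independently with probabilities $\pi_i$, where $\min\{1,A\tau_i\}\le\pi_i<bA\tau_i$. We write $\epsilon'=\epsilon/10$.

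### 4.1 Bounding the Cost of the Kept Indices

We first check that the kept indices form a coreset. This is the sampling scheme of [Peters, 2021]. We include a short proof in the form needed here.

**Lemma 7.** *Let $G(x)=\sum_{i\text{ kept}}g(x_i)/\pi_i$. With probability at least $1-\delta/10$, we have $|G-F|\le\epsilon'F$ on the column space.*

*Proof.* Fix $\zeta$, and let $\xi_i$ indicate that $i$ is kept. Suppose $\psi_i(0)=0$ and $\psi_i$ is $l_i$-Lipschitz on $[-\rho\|U_i\|,\rho\|U_i\|]$. Symmetrization and the contraction principle [Ledoux and Talagrand, 1991, Theorem 4.12] give

$$E\sup_{\|\beta\|\le\rho}\Big|\sum_i\Big(\frac{\xi_i}{\pi_i}-1\Big)\psi_i(U_i^T\beta)\Big|\le4\rho\Big(\sum_{\pi_i<1}\frac{l_i^2\|U_i\|^2}{\pi_i}\Big)^{1/2}\le4\rho\Big(\frac{d+1}A\sum_il_i^2\Big)^{1/2}.$$

We split $g$ into three parts.

- For $y_+^2/2$, use $\rho=1$ and $l_i=\|U_i\|$, and extend by homogeneity.
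- For $r-r(0)$, use $l_i=1$ and $\rho=2^m\sqrt n$ for $m\ge0$. On the shell inside each radius, $n+\|\beta\|^2\ge\rho^2/4$, so the normalized errors form a geometric series.
- For the constant $r(0)$, a variance bound gives expected error at most $n\sqrt{(d+1)/A}$.

Altogether,

$$E\sup_\beta\frac{|G(U\beta)-F(U\beta)|}{n+\|\beta\|^2}=O(d/\sqrt A).$$

Lemma 2 and Markov's inequality finish the proof. □

Let $\tilde F_1$ be the cost of the rows that hold a kept index at its home level, and let $\tilde F_2=\tilde F-\tilde F_1\ge0$.

**Lemma 8.** *With probability at least $1-6\delta/10$, we have $|\tilde F_1-F|\le5\epsilon'F$ on the column space.*

*Proof.* Besides the event of Lemma 7, we use five events, each of which fails with probability at most $\delta/10$.

First, at most $B$ indices are sampled at level $J$, since their expected number is below $bA$.

Second, no two kept indices share a bucket at their home level, since the expected number of such pairs is at most $(bA)^2/B$.

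Third, $q_J\ge A^2/n$. Indeed, $\ln q_J$ is uniform on an interval of length $H\ln A$ that starts at $\ln\frac A{n(d+1)}$, so this fails with probability at most $2/H$. When it holds, at most $A/q_J\le n/A$ indices have home level below $J$.

Fourth, by Markov's inequality, the weights $1/\pi_i$ of the kept indices among these sum to at most $10n/(A\delta)$. Let $G'$ arise from $G$ by using $g_B$ in place of $g$ for these indices. From (8), the bound $r(y)\le\epsilon'g(y)+2/\epsilon'$ and Lemma 2, we get

$$(1-3\epsilon')F\le G'\le(1+\epsilon')F.$$

Fifth, the perturbations are small. Let $i$ be kept at a level $h<J$, and let $x=U\beta$. The value of its bucket is $x_i+\Delta_i^T\beta$, where

$$\Delta_i=\sum_{i'\ne i}\Big(\xi_{i'}-\frac{p_h}B\Big)U_{i'}-\frac{p_h}BU_i+\sqrt{\frac{q_h}{nbA^2}}\,U^T\mathbf 1,$$

and $\xi_{i'}$ now indicates membership in this bucket. Given that $i$ is kept,

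$$E\|\Delta_i\|^2=O\Big(\frac{p_hd}B+\frac{q_h}{bA^2}\Big)=O(\tau_i/A).$$

By Markov's inequality, the sum of $\|\Delta_i\|^2/\pi_i$ over these kept indices is $O(1/(A\delta))$. Since $\sqrt{g_B}$ is 1-Lipschitz and $\|\beta\|^2\le24\mu F(x)$, the triangle inequality gives $|\tilde F_1^{1/2}-G'^{1/2}|\le\epsilon'F^{1/2}$. The lemma follows. □

### 4.2 Bounding the Cost of the Other Rows

**Lemma 9.** *Let $x=Z\hat\beta$. With probability at least $1-2\delta/10$, we have $\tilde F_2(x)\le\epsilon'F(x)$.*

*Proof.* The probability that some index is sampled at a level where it is heavy is at most $\sum_i2\tau_i/A\le\delta/10$. Outside this event, we bound $\tilde F_2(x)$ by a nonnegative variable of small mean.

Fix $\zeta$ and a bucket at a level $h<J$, with membership indicators $\xi_i$. Put $p=p_h/B$ and

$$X=\sum_{i\text{ light}}(\xi_i-p)x_i-p\sum_{i\text{ not light}}x_i,\qquad Y=\sum_{i\text{ borderline}}\xi_i(x_i)_+,\qquad\theta_h=-\sqrt{\frac{q_h}{nbA^2}}\sum_ix_i .$$

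If the bucket contains no index that is heavy or at home, its value is at most $X+Y-\theta_h$. By (8), it then costs at most

$$\frac2{p_h}\Big((X-\theta_h)_+^2+Y^2+B^{-2}\Big).$$

We bound the three terms in turn. Note that at most $bA^3/q_h\le1/p$ indices are not light.

*The first term.* It vanishes if $x=0$. Otherwise Lemma 2 gives $\theta_h>0$ and $\theta_h^2\ge q_h\|x\|^4/(9\mu^2nbA^2)$. By Cauchy–Schwarz, the square of the deterministic part of $X$ is at most $p\|x\|^2$. Hence

$$E(X-\theta_h)_+^2\le\frac{EX^4}{\theta_h^2}=O\Big(\frac{p^2\|x\|^4+p\sum_{i\text{ light}}x_i^4}{\theta_h^2}\Big).$$

We have $x_i^2\le(d+1)\tau_i\|x\|^2$. Also, the sum of $1/q_h$ over the levels where $i$ is light is at most $2/(bA^3\tau_i)$. Summing over all buckets and levels, the expected cost of the first term is therefore

$$O(\mu^2nbA^2)\Big(\frac JB+\frac d{bA^3}\Big)=O(\mu^2dn/A).$$

*The second term.* Again by Cauchy–Schwarz, $EY^2\le2p\sum_{i\text{ borderline}}(x_i)_+^2$. So a level contributes $O\big(\sum_{i\text{ borderline}}g(x_i)\big)$ in expectation. The same holds for the remaining rows of level $J$, where no index is light.

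An index is borderline when $\ln q_h$ falls into a set of total length $4\ln A$. Over the choice of $\zeta$, the expected number of such levels is at most $4/H$. The expected total is thus $O(F(x)/H)$.

*The third term.* It contributes $\frac2B\sum_{h<J}1/p_h=O(n/B)$.

By Lemma 2, the three means add up to $O(\mu^3d/A+1/H)F(x)$. Markov's inequality completes the proof. □

### 4.3 The Optimal Size

**Theorem 3.** *For $\epsilon,\delta\in(0,1/2)$, $\mu\ge1$ and $n\ge2$, Algorithm 1 is a weak $\epsilon$-sketch of size*

$$\Big(\frac{\mu d}{\epsilon\delta}\Big)^{O(1/(\epsilon\delta))}\ln^2n .$$

*Proof.* Lemma 8 and $\tilde F_2\ge0$ give the lower bound for all $\beta$. Lemmas 8 and 9 together give the upper bound at $\hat\beta$. □

Theorems 2 and 3 determine the size up to a constant factor in the exponent.

**Corollary 1.** *Let $\delta=1/200$, let $\epsilon$ be below a small absolute constant, and let $\mu\ge(\ln(3d)/\epsilon)^C$ with $C\ge1$ as in Theorem 2. If $(\mu d)^{1/\epsilon}\le n\le\exp\big((\mu d)^{1/\epsilon}\big)$, then the smallest size of a weak $\epsilon$-sketch is $(\mu d)^{\Theta(1/\epsilon)}$.*

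## 5 Concluding Remarks

Probit regression and least squares are sampled with the same leverage scores, but they differ sharply once the reduction must be oblivious. For probit regression, the coreset guarantee can require a constant fraction of the rows. In the range of Corollary 1, the weak guarantee costs $(\mu d)^{\Theta(1/\epsilon)}$ rows, against $\mathrm{poly}(\mu d/\epsilon)$ for sampling.

Three questions remain open. We do not know whether the term $d/\delta$ in Theorem 1 is needed. Theorem 2 does not cover constant $\mu$ as $\epsilon\to0$. Finally, neither lower bound applies to a sketch that promises only a good minimizer and makes no claim about loss values.

## References

[Clarkson and Woodruff, 2015] Clarkson, K. L. and Woodruff, D. P. (2015). Sketching for M-estimators: A unified approach to robust regression. In *SODA*.

[Dexter et al., 2024] Dexter, G., Drineas, P., and Khanna, R. (2024). The space complexity of approximating logistic loss. arXiv:2412.02639.

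[Feige, 2006] Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35(4):964–984.

[Ledoux and Talagrand, 1991] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[Li et al., 2021] Li, Y., Woodruff, D. P., and Yasuda, T. (2021). Exponentially improved dimensionality reduction for $\ell_1$: Subspace embeddings and independence testing. In *COLT*.

[Munteanu and Omlor, 2024] Munteanu, A. and Omlor, S. (2024). Turnstile $\ell_p$ leverage score sampling with applications. In *ICML*.

[Munteanu et al., 2022] Munteanu, A., Omlor, S., and Peters, C. (2022). $p$-Generalized probit regression and scalable maximum likelihood estimation via sketching and coresets. In *AISTATS*.

[Munteanu et al., 2021] Munteanu, A., Omlor, S., and Woodruff, D. P. (2021). Oblivious sketching for logistic regression. In *ICML*.

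[Munteanu et al., 2023] Munteanu, A., Omlor, S., and Woodruff, D. P. (2023). Almost linear constant-factor sketching for $\ell_1$ and logistic regression. In *ICLR*.

[Munteanu et al., 2018] Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. P. (2018). On coresets for logistic regression. In *NeurIPS*.

[Peters, 2021] Peters, C. (2021). Data reduction for efficient probit regression. Manuscript of September 16, 2021.

[Sampford, 1953] Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *The Annals of Mathematical Statistics*, 24(1):130–132.

[Sarlós, 2006] Sarlós, T. (2006). Improved approximation algorithms for large matrices via random projections. In *FOCS*.

[Wang and Woodruff, 2019] Wang, R. and Woodruff, D. P. (2019). Tight bounds for $\ell_p$ oblivious subspace embeddings. In *SODA*.

[Woodruff and Yasuda, 2023] Woodruff, D. P. and Yasuda, T. (2023). Online Lewis weight sampling. In *SODA*.
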